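\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\|#1\|_{[N]}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\title{Markov Interacting Importance Samplers with Optimal Control Variates: Increasing Returns and the Best Speed-up from Independent Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Markov interacting importance sampler (MIIS) updates each block of a Gibbs sampler by weighting $N$ particles, and reuses the particles as control variates. We determine what the particles are worth when the control variates are optimal, measuring accuracy by asymptotic variance at stationarity and cost by the number of proposals. Under a spectral gap condition we find the optimal variance exactly, for arbitrarily dependent particles. For independent proposals, the variance at a fixed total cost never increases with $N$, and never exceeds that of Metropolis-within-Gibbs with the same proposals. The main result gives the smallest variance over \emph{all} independent proposals, up to universal constants, for every $N\ge2$, every square integrable function and every target whose exact Gibbs sampler has a spectral gap. It is governed by a Lorentz norm that moves from $L^{4/3}$ at $N=2$ to the $L^1$ norm of classical optimal importance sampling. The speed-up can be far better than linear. For a two-block target that dominates $\delta$ times the product of its marginals, the optimal variance per sweep is $O(\delta^{-1/N}/N)$ times the variance of the integrand. This order is sharp, whereas the exact Gibbs sampler can have order $1/\delta$. As in classical importance sampling, the optimal proposals depend on the target and the integrand.
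\end{abstract}

\section{Introduction}
This paper determines how the accuracy of a Markov interacting importance sampler depends on its number of particles. \citet{msk2015} introduced the method for Gibbs sampling problems in which the conditional distributions cannot be simulated directly. Each update surrounds the current state with $N-1$ proposals, weights the resulting cloud, and selects one of its members. The cloud also estimates conditional expectations, which yields control variates. Those authors prove consistency and report large gains over Metropolis-within-Gibbs, particularly for strongly correlated targets. Their experiments raise three questions. How small can the control variates make the variance? Is one large cloud better than many small ones? What is the most that $N$ particles can achieve?

Existing theory for multiple proposals suggests diminishing returns. \citet{pz2025} show that $K$ proposals multiply the spectral gap by at most $K$, and by at most a polylogarithmic factor for random walks on log-concave targets. \citet{lv2025} show that the asymptotic variance of iterated sampling importance resampling is decreasing and convex in the number of proposals. \citet{ghkm2026} study the kernels that arise as that number grows. These results concern the chain or its ergodic averages. We show that optimal control variates lead to increasing returns.

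Theorem~\ref{thm:exact} gives the optimal asymptotic variance per sweep under a spectral gap condition. It allows antithetic, stratified or otherwise dependent particles. For independent proposals, write $V_N(f)$ for this variance. Theorem~\ref{thm:returns} shows that $(N-1)V_N(f)$ is nonincreasing in $N$ and is at most the variance of Metropolis-within-Gibbs. A single large cloud, which can be evaluated in parallel, is therefore at least as good as the same proposals used sequentially.

Theorem~\ref{thm:main} is the main result. If the exact Gibbs sampler has a spectral gap, then for every $N\ge2$
\[
\frac{\Lambda_N(f)}{50N}\le \inf_{\text{independent proposals}}V_N(f)\le\frac{1800\,\Lambda_N(f)}{N},
\]
where $\Lambda_N(f)$ involves only the target, $f$ and an explicit norm. Informally, $N$ particles can treat an event of conditional probability $p$ as if it had probability $p^{1/N}$, and no independent proposal does better. For the mean of a bivariate normal distribution on which the Gibbs sampler has variance of order $\tau$, the optimum is of order $\tau/N^2+1/N$. For a two-mode example it is of order $\tau^{1/N}/N$.

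Our work builds on several earlier contributions. \citet{tjelmeland2004} and \citet{frenkel2004} proposed recycling rejected proposals. \citet{dj2009} found the optimal control variate for a single multiproposal kernel with Boltzmann selection, which is essentially the one-block case of Theorem~\ref{thm:exact}(ii). The control variates of \citet{henderson1997}, \citet{dk2012} and \citet{bzc2019} use exact one-step expectations. Replacing these by averages of independent trials gives a linear gain once the Poisson equation is solved, so the issue here is what lies beyond a linear gain. Theorem~\ref{thm:exact}(i) is a Cram\'er--Rao argument in the spirit of the information bounds of \citet{gmw1998} for exact Gibbs samplers. Theorem~\ref{thm:returns} borrows the use of Hoeffding's decomposition from the proofs of monotonicity in the central limit theorem by \citet{abbn2004} and \citet{johnson2020}.

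The closest antecedent of Theorem~\ref{thm:main} is the classical result that self-normalized importance sampling has optimal variance $(E_\pi|f-E_\pi f|)^2/N$ as $N\to\infty$ \citep{hesterberg1988,geweke1989}. \citet{was2020} obtain an $L^1$ optimum for splitting methods, also attained as the number of particles grows. \citet{zr2019} show that overdispersed conditional updates with importance weights can overcome pairwise correlation. To our knowledge, the optimum for a finite cloud is new even when there is only one block.

All the results concern long runs started at stationarity, and we do not charge for evaluating control variates. For given proposals and bounded $f$, Theorem~\ref{thm:learn} shows that the optimal control variates can be learned from the run. We do not bound the run length that this requires, and we do not claim that the optimal proposals are easy to simulate.

\section{Markov Interacting Importance Samplers}
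\subsection{Notation and basic definitions}
The target $\pi$ is the distribution of $x=(x(1),\dots,x(d))$, $d\ge1$, on a product of standard Borel spaces. We write $x(\setminus s)$ for the blocks other than $s$, $\pi_s(\cdot\mid x(\setminus s))$ for the conditional distribution of block $s$, and $E_s$ for the corresponding conditional expectation. The inner product and norm of $L^2(\pi)$ are $\ip\cdot\cdot$ and $\|\cdot\|$, and $L^2_0$ is the subspace of mean zero functions. We estimate $E_\pi(f)$ for $f\in L^2(\pi)$ and put $\bar f=f-E_\pi(f)$. A \emph{decomposition} of $f$ is a tuple $g_{1:d}$ in $L^2(\pi)$ such that
\[
g_1+\dots+g_d=\bar f,\qquad E_sg_s=0\quad(s=1,\dots,d).
\]
The symbols $\lesssim$ and $\asymp$ hide universal constants only.

\subsection{Conditional Importance Sampler}
\begin{definition}\label{def:cis}
A \emph{conditional importance sampler} for block $s$ is a pair of Markov kernels $\Gamma_s(y,\dd c)$ and $W_s(c,\dd x)$ with the following property. If $Y\sim\pi$ and $C\sim\Gamma_s(Y,\cdot)$, then $Y(\setminus s)$ is a function of the \emph{cloud} $C$, and the conditional distribution of $Y$ given $C$ is $W_s(C,\cdot)$.
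\end{definition}

In \citet{msk2015} the cloud consists of the particles, an auxiliary variable and $y(\setminus s)$, and $W_s$ is the weighted empirical distribution. Their construction satisfies Definition~\ref{def:cis} when the retained particle equals the current state, as in all their examples, and its index is drawn uniformly at each call.

We regard $W_s$ as an operator taking $g$ to the estimate $W_sg(C)$. Its adjoint is $W_s^*h=\E[h(C)\mid Y]$. Put $P_s=W_s^*W_s$, so that $0\le P_s\le I$ and $P_sE_s=E_sP_s=E_s$. If $E_sg=0$, then $\ip g{P_sg}$ is the mean squared error of $W_sg(C)$ as an estimate of $E_sg$.

\subsection{The sampler within Gibbs}
\begin{algorithm}[MIIS within Gibbs]\label{alg:miis}
Let $Y_0\sim\pi$ and let $s_1,s_2,\dots$ cycle through $1,\dots,d$. For $t=1,\dots,Md$,
\begin{enumerate}
\item generate $C_t\sim\Gamma_{s_t}(Y_{t-1},\cdot)$;
\item generate $Y_t\sim W_{s_t}(C_t,\cdot)$.
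\end{enumerate}
\end{algorithm}
The update of block $s$ has transition operator $P_s$, and $M$ is the number of sweeps. Our lower bounds also cover \emph{variants} of the algorithm. A variant may replace step 2 by any Markov move from $Y_{t-1}$ that depends on $C_t$ and leaves $W_{s_t}(C_t,\cdot)$ invariant. It may use any scan order, fixed or drawn independently in advance, that visits each block $M$ times on average.

\begin{assumption}\label{a:gap}
There is a $\gamma>0$ such that $\sum_s\ip u{(I-P_s)u}\ge\gamma\|u\|^2$ for all $u\in L^2_0$.
\end{assumption}
\begin{assumption}\label{a:gibbs}
The same holds for the exact Gibbs sampler, that is, with $E_s$ in place of $P_s$.
\end{assumption}

\section{Examples}
\subsection{Simple Importance Sampling}\label{s:simple}
Let $q_s(\cdot\mid y(\setminus s))$ be a proposal that dominates $\pi_s(\cdot\mid y(\setminus s))$, and let $w_s=\dd\pi_s/\dd q_s$. The cloud consists of $y(\setminus s)$ and, in uniformly random order, $y(s)$ and $N-1$ independent draws from $q_s$. The kernel $W_s$ weights the particles in proportion to $w_s$. We call this the case of \emph{independent proposals}. Metropolis-within-Gibbs with proposals $q_s$ is the variant with $N=2$ and the Metropolis rule in step 2.

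\subsection{Importance Sampling with Antithetic Variables}
Here the particles come in pairs $x$ and $Q^{-1}(1-Q(x))$, where $Q$ is the distribution function of a continuous scalar proposal. Theorems~\ref{thm:exact} and~\ref{thm:learn} cover this sampler. Section~\ref{s:normal} shows that it can beat the lower bound for independent proposals.

\subsection{Random Walk Importance Sampler}\label{s:rw}
Let $\pi_0$ be a density on Euclidean space and $\phi$ a positive symmetric density. We treat the auxiliary variable as a block of its own and take the target $\pi_0(y)\phi(\xi-y)$. The $\xi$ block uses the proposal $\phi(\cdot-y)$, which requires no evaluation of $\pi_0$. The $y$ block uses the proposal $\phi(\cdot-\xi)$, with weights proportional to $\pi_0$. This is a case of independent proposals, and a sweep of Metropolis-within-Gibbs is one step of random walk Metropolis with increment density $\phi*\phi$.

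\section{Estimation of expectations using control variates}
For $g_1,\dots,g_d\in L^2(\pi)$, define
\begin{equation}\label{eq:cv}
\wh E^M_{CV}(f;g)=\wh E^M_{MC}(f)-\sum_{s=1}^d\Big[\wh E^M_{MC}(g_s)-\frac1M\sum_{t:\,s_t=s}W_sg_s(C_t)\Big],
\end{equation}
where $\wh E^M_{MC}(f)=(Md)^{-1}\sum_{t=1}^{Md}f(Y_{t-1})$. This is the estimator of \citet{msk2015}, except that the plain average includes the states within each sweep. It belongs to the class of \emph{linear estimators}
\begin{equation}\label{eq:linear}
\wh E=\sum_{t=0}^{Md}\varphi_t(Y_t)+\sum_{t=1}^{Md}\psi_t(Y_{t-1},C_t,Y_t),\qquad
\sum_t\varphi_t=f,\quad \E[\psi_t\mid C_t]=0,
\end{equation}
whose terms are square integrable and may depend on the scan order. These estimators are unbiased. They include ergodic averages and their waste-recycled versions.

We measure how well a cloud hides the current state by the least variance of an unbiased estimate of $u(Y)$ based on the cloud:
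\[
\I_s(u)=\inf\big\{\E[h(C)-u(Y)]^2:\ h\in L^2,\ W_s^*h=u\big\},\qquad \inf\emptyset=\infty .
\]
Put $\I=\sum_s\I_s$ and
\begin{equation}\label{eq:V}
V(f)=\sup_{u\in L^2_0}\big\{2\ip fu-\I(u)\big\}.
\end{equation}

\begin{theorem}[Optimal variance]\label{thm:exact}
Take any conditional importance samplers and any $f\in L^2(\pi)$.
\begin{enumerate}
\item[(i)] For every variant of Algorithm~\ref{alg:miis}, every linear estimator and every nonzero $u\in L^2_0$,
\[
\Var(\wh E)\ge\frac{\ip fu^2}{\|u\|^2+M\,\I(u)} .
\]
In particular $\liminf_{M\to\infty} M\Var(\wh E)\ge V(f)$.
\item[(ii)] Under Assumption~\ref{a:gap}, the limit $\sigma^2(g)=\lim_M M\Var\wh E^M_{CV}(f;g)$ exists for Algorithm~\ref{alg:miis}, is continuous on $L^2(\pi)^d$, and satisfies $\inf_g\sigma^2(g)=V(f)$.
\item[(iii)] Under Assumption~\ref{a:gap}, with $R_s(g)=\sum_{k\ge1}\ip g{P_s^kg}$,
\[
V(f)=\inf\Big\{\sum_{s=1}^dR_s(g_s):\ g_{1:d}\text{ is a decomposition of }f\Big\}.
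\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) show that nothing is gained by changing the acceptance rule or the scan order once the control variates are optimal. In part (iii), the leading term of $R_s(g_s)$ is the error of one cloud in estimating one conditional expectation. Variance reduction within the blocks thus carries over to expectations under $\pi$.

\section{The number of particles}
In this section the proposals are independent, and $V_N(f)$ denotes \eqref{eq:V} for $N$ particles.

\subsection{Increasing returns}
\begin{theorem}[Increasing returns]\label{thm:returns}
Fix the target, independent proposals $q_{1:d}$ and $f\in L^2(\pi)$.
\begin{enumerate}
\item[(i)] The sequence $(N-1)V_N(f)$, $N\ge2$, is nonincreasing.
\item[(ii)] If $\wh E$ is a linear estimator from stationary Metropolis-within-Gibbs with the same proposals and $M$ updates per block, then $(N-1)V_N(f)\le\liminf_M M\Var(\wh E)$ for all $N\ge2$.
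\item[(iii)] If random scan Metropolis-within-Gibbs has a spectral gap, then Assumption~\ref{a:gap} holds for all $N\ge2$. Hence $V_N(f)$ is the optimal asymptotic variance of \eqref{eq:cv}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rw}
Suppose that random walk Metropolis with increment density $\phi*\phi$ has a spectral gap, and asymptotic variance $\sigma^2_{RW}$ for $f\in L^2(\pi_0)$. Then the sampler of Section~\ref{s:rw} satisfies $\inf_g\sigma^2(g)\le\sigma^2_{RW}/(N-1)$.
\end{corollary}

This is compatible with \citet{pz2025}, because the control variates do not make the chain mix faster.

\subsection{The optimal proposals}
For a function $g$ on a probability space, let $g^*$ be the decreasing rearrangement of $|g|$ and put
\begin{equation}\label{eq:H}
H_g(t)=\int_0^tg^*(r)\,\dd r=\inf_{\lambda\ge0}\big\{t\lambda+E(|g|-\lambda)_+\big\}
=\sup_{0\le\chi\le1,\ E\chi\le t}E(\chi|g|).
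\end{equation}
Thus $H_g(t)$ is the contribution to $E|g|$ of the largest values, up to total probability $t$. Define
\[
\nn g=\Big(\sum_{j\ge0}\big[2^{j/2}H_g(2^{-jN})\big]^{\frac{2N}{N+1}}\Big)^{\frac{N+1}{2N}} .
\]
This is a norm, and it is nonincreasing in $N$. H\"older's inequality gives $H_g(t)\le t^{1/N}\|g\|_{N/(N-1)}$, so
\begin{equation}\label{eq:sandwich}
\|g\|_1\le\nn g\le(2+\sqrt2)\,\|g\|_{N/(N-1)}\le(2+\sqrt2)\,\|g\|_2 .
\end{equation}
For $g\in L^2$, the bound $H_g(t)\le\sqrt t\,\|g\|_2$ shows that $\nn g\to\|g\|_1$. For fixed $N$ the norm is equivalent to the Lorentz norm with indices $2N/(2N-1)$ and $2N/(N+1)$ \citep{bs1988}, which is the $L^{4/3}$ norm when $N=2$.

Below, $\nn{g_s}$ is computed under $\pi_s(\cdot\mid x(\setminus s))$ and is a function of $x(\setminus s)$. Put
\[
\Lambda_N(f)=\inf\Big\{\sum_{s=1}^dE_\pi\nn{g_s}^2:\ g_{1:d}\text{ is a decomposition of }f\Big\},
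\]
and let $V_N^*(f)$ be the infimum of $V_N(f)$ over all independent proposals $q_{1:d}$.

\begin{theorem}[Best possible speed-up]\label{thm:main}
Suppose Assumption~\ref{a:gibbs} holds. For all $N\ge2$ and $f\in L^2(\pi)$,
\[
\frac{\Lambda_N(f)}{50N}\le V_N^*(f)\le\frac{1800\,\Lambda_N(f)}N .
\]
The upper bound remains true when the infimum is restricted to proposals that satisfy $w_s\le12/11$ and Assumption~\ref{a:gap}.
\end{theorem}

The constants, which we have not optimized, do not depend on $d$ or on the spectral gap. By Theorem~\ref{thm:exact}, the lower bound applies to every linear estimator from every variant, and the upper bound is approached by Algorithm~\ref{alg:miis} with \eqref{eq:cv}.

The exponent $1/N$ has a simple origin. Suppose the proposal gives probability $\varepsilon$ to a set of conditional probability $p\ll\varepsilon$. Typical clouds estimate $p$ with relative variance about $1/(N\varepsilon)$. With probability $p\varepsilon^{N-1}$, however, the whole cloud lies in the set and the estimate is $1$, which adds about $\varepsilon^{N-1}/p$. The two terms balance when $\varepsilon$ is of order $p^{1/N}$. The proof carries out this balance at all scales at once.

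\begin{corollary}[$N$th root law]\label{cor:root}
Let $d=2$ and suppose that $\pi\ge\delta\,\pi^{(1)}\otimes\pi^{(2)}$ for some $\delta>0$, where $\pi^{(1)},\pi^{(2)}$ are the marginals. Then for all $N\ge2$ and $f\in L^2(\pi)$,
\[
V_N^*(f)\lesssim\frac{\delta^{-1/N}}N\Var_\pi(f).
\]
\end{corollary}

Once $N\ge\log(1/\delta)$, the optimal variance per proposal is therefore at most a universal constant times that of independent sampling from $\pi$.

\section{Illustrations}
\subsection{Sampling from a bivariate normal distribution}\label{s:normal}
Let $\pi$ be standard bivariate normal with correlation $\rho\in[0,1)$. Take $f=x(1)$ and put $\tau=1/(1-\rho^2)$. The exact Gibbs sampler has asymptotic variance $(1+\rho^2)\tau$.

\begin{corollary}\label{cor:normal}
For all $N\ge2$ and $\rho\in[0,1)$, $V_N^*(f)\asymp\tau/N^2+1/N$.
\end{corollary}

The best speed-up is quadratic until $N$ reaches $\tau$. It requires overdispersed proposals. To see this, let $u=\tau\{x(1)+\rho x(2)\}$, and let $h$ be the sum of $u$ over the particles minus $N-1$ times its proposal mean. This gives $\I_s(u)\le(N-1)E_\pi\Var_{q_s}(u)$. If each proposal has the variance of the conditional distribution, it follows that $V_N(f)\ge(1+\rho^2)\tau/(N-1)$.

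\citet{msk2015} match the variances in this way and take $N=50$, so the limiting ratio to the Gibbs sampler is at least $1/49$. Their reported errors for the mean respect this bound at $\rho=0.25$ and $\rho=0.5$. The value at $\rho=0.99$ is about half of the bound, which we cannot explain.

Independence is essential in Theorem~\ref{thm:main}. Consider the decomposition
\begin{equation}\label{eq:lin}
g_1=\tau\{x(1)-\rho x(2)\},\qquad g_2=\rho\tau\{x(2)-\rho x(1)\}.
\end{equation}
Antithetic pairs from a proposal that is symmetric about the conditional mean give $W_sg_s=0$. The estimator \eqref{eq:cv} then has variance zero.

\subsection{Two modes and rare events}
\begin{corollary}\label{cor:rare}
Let $0<p\le1/2$ and $N\ge2$.
\begin{enumerate}
\item[(i)] If $x(1),x(2)$ are uniform signs that differ with probability $p$, and $f=x(1)$, then $V_N^*(f)\asymp p^{-1/N}/N$.
\item[(ii)] If $d=1$ and $f$ is the indicator of an event of probability $p$, then $V_N^*(f)\asymp p^{2-1/N}/N$.
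\end{enumerate}
\end{corollary}

In part (i), $\delta=2p$ and the exact Gibbs sampler has variance of order $1/p$, so Corollary~\ref{cor:root} is sharp. Part (ii) shows that the classical optimum, of order $p^2/N$, is reached only when $N$ is of order $\log(1/p)$ or larger.

\section{Consistent estimation of the optimal control variates}
Let $g^{(1)},g^{(2)},\dots$ be $d$-tuples of bounded functions that are dense in $L^2(\pi)^d$. Rational simple functions on a countable generating algebra have this property for every $\pi$. Like \citet{msk2015}, we fit the control variates by batch means.

\begin{algorithm}\label{alg:learn}
Run Algorithm~\ref{alg:miis} for $M$ sweeps and put $b=\lfloor M^{1/5}\rfloor$.
\begin{enumerate}
\item Divide the first $b^3$ sweeps into $b^2$ batches of length $b$. For each $j\le\log M$ with $\max_s\|g^{(j)}_s\|_\infty\le\log M$, compute \eqref{eq:cv} with $g^{(j)}$ on each batch.
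\item Let $J$ be the index for which the batch estimates have the least empirical variance.
\item Discard $b$ further sweeps and return \eqref{eq:cv} with $g^{(J)}$ on the remaining sweeps.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:learn}
If Assumption~\ref{a:gap} holds and $f$ is bounded, then $M$ times the mean squared error of Algorithm~\ref{alg:learn} converges to $V(f)$.
\end{theorem}

\appendix
\section{Proofs}
\subsection{The optimal variance}
\begin{lemma}\label{l:sweep}
Under Assumption~\ref{a:gap}, the product of $P_1,\dots,P_d$ in any order has norm at most $\beta=(1-\gamma/d^2)^{1/2}$ on $L^2_0$.
\end{lemma}
\begin{proof}
Relabel so that $v_0=v\in L^2_0$ and $v_s=P_sv_{s-1}$, and put $\Delta_s=\|v_{s-1}\|^2-\|v_s\|^2$. Since $0\le P_s\le I$,
\[
\Delta_s\ge\ip{v_{s-1}}{(I-P_s)v_{s-1}}\ge\|v_{s-1}-v_s\|^2 .
\]
Hence $\ip v{(I-P_s)v}^{1/2}\le\Delta_s^{1/2}+\|v-v_{s-1}\|\le\sum_i\Delta_i^{1/2}$. Squaring and summing over $s$ gives $\gamma\|v\|^2\le d^2(\|v\|^2-\|v_d\|^2)$.
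\end{proof}

By the Markov property, a function of the run up to some step and a function of the run starting $k$ sweeps later therefore have correlation at most $\beta^k$ in absolute value.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Part (i): Suppose first that the scan is fixed. We may assume $\I(u)<\infty$. Choose $h_s$ with $W_s^*h_s=u$, and define the martingale
\[
Z_0=u(Y_0),\qquad Z_t=Z_{t-1}+h_{s_t}(C_t)-u(Y_{t-1}).
\]
We show by induction that $\E[Z_t\mid Y_t]=u(Y_t)$. If this holds at $t-1$, the Markov property gives
\begin{equation}\label{eq:score}
\E[Z_t\mid Y_{t-1},C_t,Y_t]=h_{s_t}(C_t).
\end{equation}
The pair $(C_t,Y_t)$ has the law of $(C_t,Y_{t-1})$, so the claim follows at $t$. Consequently $\E[\varphi_t(Y_t)Z_{Md}]=\ip{\varphi_t}u$, and $\E[\psi_tZ_{Md}]=0$ by \eqref{eq:score}. Thus $\wh E$ has covariance $\ip fu$ with $Z_{Md}$, while
\[
\Var Z_{Md}=\|u\|^2+\sum_t\E[h_{s_t}(C_t)-u(Y_{t-1})]^2 .
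\]
Apply the Cauchy--Schwarz inequality and minimize over $h_{1:d}$. For a random scan, condition on the scan and use Jensen's inequality. The limiting bound follows from $a^2/b\ge2a-b$.

Part (ii): Let $\mathcal H$ be the closed space of tuples $h_{1:d}$ of square integrable functions of the clouds for which all $W_s^*h_s$ equal one function $u_h\in L_0^2$. Define
\[
[h,k]=\sum_s\E[h_sk_s]-d\ip{u_h}{u_k}.
\]
Then
\[
[h,h]=\sum_s\E[h_s(C)-u_h(Y)]^2\ge\sum_s\E[W_su_h(C)-u_h(Y)]^2=\sum_s\ip{u_h}{(I-P_s)u_h},
\]
which is at least $\gamma\|u_h\|^2$. So $[\cdot,\cdot]$ is an equivalent inner product on $\mathcal H$. By the Riesz theorem there is an $h\in\mathcal H$ with $[h,k]=\ip f{u_k}$ for all $k\in\mathcal H$. Moreover $V(f)=\sup_k\{2\ip f{u_k}-[k,k]\}=[h,h]$. Put $u=u_h$.

Within the product of the mean zero $L^2$ spaces, consider the subspace
\[
\mathcal G=\Big\{\Big(W_1g_1,\dots,W_dg_d,\sum_sg_s\Big):\ g_s\in L^2_0\Big\}.
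\]
A tuple $(k_{1:d},-v)$ is orthogonal to $\mathcal G$ exactly when $k\in\mathcal H$ and $v=u_k$. Its inner product with $(h_{1:d},\bar f+du)$ is then $[h,k]-\ip f{u_k}=0$. Hence there are $g^m_s\in L^2_0$ such that
\begin{equation}\label{eq:approx}
W_sg_s^m\to h_s,\qquad\sum_sg_s^m\to\bar f+du\qquad\text{in }L^2 .
\end{equation}

The error of \eqref{eq:cv} is $M^{-1}\sum_te_{s_t}(Y_{t-1},C_t)$, where $e_s(y,c)=d^{-1}(\bar f-\sum_rg_r)(y)+W_sg_s(c)$. By Lemma~\ref{l:sweep}, for any square integrable $e_{1:d}$ the limit of $M^{-1}\Var\sum_te_{s_t}$ exists and is a continuous quadratic form in $e_{1:d}$. Along \eqref{eq:approx}, $e_s\to h_s(c)-u(y)$. These limits are martingale differences with total variance $[h,h]$ per sweep. So $\sigma^2(g^m)\to V(f)$, and part (i) gives $\sigma^2(g)\ge V(f)$ for every $g$.

Part (iii): Let $\mu_u$ be the spectral measure of $P_s$ at $u$. If $W_s^*h=u$, then
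\[
\E h^2\ge\sup_k\{2\ip ku-\ip k{P_sk}\}=\int\lambda^{-1}\mu_u(\dd\lambda).
\]
Thus $\I_s(u)\ge\int\frac{1-\lambda}\lambda\,\dd\mu_u$, while $R_s(g)=\int\frac\lambda{1-\lambda}\,\dd\mu_g$. The spectral theorem gives $2\ip gu\le\I_s(u)+R_s(g)$. Summing over a decomposition shows that $V(f)\le\sum_sR_s(g_s)$.

Conversely, \eqref{eq:approx} gives $P_sg^m_s\to u$ and so $\sum_s(I-P_s)g^m_s\to\bar f$. The operator $\sum_s(I-P_s)$ is invertible on $L^2_0$. Adding a common term that tends to zero to every $g_s^m$, we can make the last sum equal $\bar f$. Then the functions $(I-P_s)g_s^m$ form a decomposition, and
\[
R_s\big((I-P_s)g_s^m\big)=\E(W_sg_s^m)^2-\|P_sg_s^m\|^2\to\E h_s^2-\|u\|^2 .
\]
These limits sum to $[h,h]=V(f)$.
\end{proof}

\subsection{Increasing returns}
\begin{proof}[Proof of Theorem~\ref{thm:returns}]
Part (i): Write $\I_s^N$ for $\I_s$ with $N$ particles, and suppress $y(\setminus s)$. Let $h$ be a square integrable unbiased estimate of $u(Y)$ from $N+1$ particles. Symmetrizing $h$ preserves unbiasedness and does not increase its variance, so take $h$ symmetric. Then
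\[
h'(x_1,\dots,x_N)=\int h(x_1,\dots,x_N,x)\,q_s(\dd x)
\]
is an unbiased estimate of $u(Y)$ from $N$ particles. Given $Y$, the variable $h(Y(s),X_1,\dots,X_N)$ is a symmetric function of $N$ independent, identically distributed proposals. By Hoeffding's decomposition its variance is $\sum_{k\ge1}\binom Nk\delta_k$ with $\delta_k\ge0$. Its conditional expectation given $X_{1:N-1}$ is $h'(Y(s),X_{1:N-1})$, which has variance $\sum_{k\ge1}\binom{N-1}k\delta_k$. Since $\binom{N-1}k\le\frac{N-1}N\binom Nk$ for $k\ge1$,
\[
\frac{\I_s^N(u)}{N-1}\le\frac{\I_s^{N+1}(u)}N .
\]
Rescaling $u$ in \eqref{eq:V} gives $(N-1)V_N(f)=\sup_u\{2\ip fu-\I^N(u)/(N-1)\}$, which proves (i).

Part (ii): Metropolis-within-Gibbs is a variant with $N=2$. Combine part (i) with Theorem~\ref{thm:exact}(i).

Part (iii): For $N=2$, step 2 accepts the proposal with at least half the Metropolis probability, so Assumption~\ref{a:gap} holds. A cloud of size $N$ is obtained from one of size $2$ by adding independent proposals and shuffling. This cannot decrease $\E\Var(u(Y)\mid C)=\ip u{(I-P_s)u}$.
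\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rw}]
Let $\mathcal E_\xi$ and $\mathcal E_y$ be the Dirichlet forms of the two Metropolis updates. For $u\in L_0^2$ put $\tilde u=\E(u\mid y)$. Then $\mathcal E_\xi(u)=\|u-\tilde u\|^2$, and $\mathcal E_y(\tilde u)$ is the Dirichlet form of random walk Metropolis. If $\gamma_0$ is its gap, then
\[
\gamma_0\|\tilde u\|^2\le\mathcal E_y(\tilde u)\le2\mathcal E_y(u)+2\mathcal E_y(u-\tilde u)\le2\mathcal E_y(u)+4\mathcal E_\xi(u).
\]
So the random scan sampler has a gap, and Theorem~\ref{thm:returns} applies.
\end{proof}

\subsection{The error of a single cloud}
In this subsection $\pi$ stands for one conditional distribution, and $\pi(\cdot)$ also denotes integration. The proposal is $q$, $w=\dd\pi/\dd q$, $n=N-1$, and $P$ is the operator for $N$ particles. Let $g\in L^2(\pi)$ have mean zero, and put $H_j=H_g(2^{-jN})$ and $b_j=2^{j/2}H_j$.

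The cloud has density $N^{-1}\sum_iw(x_i)$ with respect to $q^{\otimes N}$. With $\varphi=wg$, $L(t)=q(e^{-tw})$ and $0/0=0$, the identity $1/a=\int_0^\infty e^{-ta}\dd t$ gives
\begin{align}
\ip g{Pg}&=\int\frac{(\sum_i\varphi(x_i))^2}{N\sum_iw(x_i)}\,\dd q^{\otimes N}\nonumber\\
&=\int_0^\infty\Big[q(\varphi^2e^{-tw})L(t)^n+n\,q(\varphi e^{-tw})^2L(t)^{n-1}\Big]\dd t .\label{eq:laplace}
\end{align}
Both bounds use the following functional of a finite measure $\mu=v\pi$:
\[
\mathcal J(v)=\int_0^\infty\mu(v>r)^n\,\dd r=\int\min_{i\le n}v(x_i)\,\dd\mu^{\otimes n}.
\]

\begin{lemma}\label{l:lower}
For every proposal, $\ip g{Pg}\ge\nn g^2/(50N)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the holding probability.} Let $S$ and $\omega$ be the sum and the maximum of the weights of $n$ independent proposals. Dropping the second term of \eqref{eq:laplace} gives
\[
\ip g{Pg}\ge\pi\big(g^2\alpha(w)\big),\qquad\alpha(t)=\E\frac t{t+S}.
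\]
For $t>0$ put $K(t)=\E[\omega^{-1};\omega\ge t]$ and $k(t)=\max\{1,K(t)\}$. Jensen's inequality gives $\alpha(t)\ge t/(t+n)$. Since $t+S\le N\omega$ when $\omega\ge t$, also $\alpha(t)\ge tK(t)/N$. Use the first bound where $K\le1$ and the second elsewhere. With $v=1/(w\,k(w))$, which is defined $\pi$-almost everywhere, we obtain
\begin{equation}\label{eq:hold}
N\ip g{Pg}\ge\pi\Big(\frac{g^2}{1+v}\Big).
\end{equation}

\emph{Step 2: a bound that is free of the proposal.} The measure $\mu=v\pi$ equals $q/k(w)$ on $\{w>0\}$. Bound $\min_iv(x_i)$ by the value of $v$ at the point of largest weight. Since $k$ is nonincreasing,
\[
\mathcal J(v)\le\E\big[\omega^{-1}k(\omega)^{-N};\ \omega>0\big]=\int\max\{1,K(t)\}^{-N}\nu(\dd t),
\]
where $\nu(\dd t)=t^{-1}\Pr(\omega\in\dd t)$ on $(0,\infty)$. Now $K(t)=\nu[t,\infty)$, so $\nu\{t:K(t)\le y\}\le y$ for all $y\ge0$. Therefore
\begin{equation}\label{eq:J}
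\mathcal J(v)\le\int_0^\infty\max\{1,y\}^{-N}\dd y\le2 .
\end{equation}

\emph{Step 3: summing over scales.} After adjoining an independent uniform variable to break ties, there is a uniform variable $U$ with $|g|=g^*(U)$. Let $B_j=\{2^{-(j+1)N}<U\le2^{-jN}\}$ and $\mu_j=\mu(B_j)$. For $r\le2^{jN}\mu_j/2$,
\[
\mu(B_j\cap\{v>r\})\ge\mu_j-r2^{-jN}\ge\mu_j/2 .
\]
The sets $B_j$ are disjoint, so
\[
\mathcal J(v)\ge\sum_j\int_0^\infty\mu(B_j\cap\{v>r\})^n\,\dd r\ge2^{-N}\sum_j(2^j\mu_j)^N .
\]
Put $y_j=2^j\{\pi(B_j)+\mu_j\}$. By \eqref{eq:J} and $2^j\pi(B_j)\le2^{-j}$,
\[
\|y\|_{\ell^N}\le(4/3)^{1/2}+2\sqrt2<4 .
\]
Let $c_j=2^{j/2}\pi(|g|;B_j)$ and $p=2N/(N+1)$. Applying the Cauchy--Schwarz inequality on each $B_j$ in \eqref{eq:hold}, and then H\"older's inequality,
\[
N\ip g{Pg}\ge\sum_j\frac{c_j^2}{y_j}\ge\frac{\|c\|_{\ell^p}^2}{\|y\|_{\ell^N}}\ge\frac{\|c\|_{\ell^p}^2}4 .
\]
Finally $b_j=\sum_{i\ge0}2^{-i/2}c_{j+i}$, so $\nn g=\|b\|_{\ell^p}\le(2+\sqrt2)\|c\|_{\ell^p}$. The result follows because $4(2+\sqrt2)^2<50$.
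\end{proof}

\begin{lemma}\label{l:upper}
There is a proposal with $w\le12/11$ and $\ip g{Pg}\le600\nn g^2/N$.
\end{lemma}
\begin{proof}
If $g=0$, take $q=\pi$. Otherwise every $H_j$ is positive.

\emph{Step 1: the proposal.} Put
\[
a_j=(b_j/\nn g)^{2/(N+1)},\qquad\varepsilon_j=2^{-j}a_j,
\]
so that $\sum_ja_j^N=1$. Since $b_{j+1}\le\sqrt2\,b_j$, we have $\varepsilon_{j+1}\le2^{-2/3}\varepsilon_j$, and hence $\sum_{i\ge j}\varepsilon_i\le3\varepsilon_j$. Let $\lambda_0=0$ and $\lambda_j=2^{jN}H_j$ for $j\ge1$. This sequence is nondecreasing, and $\lambda_j\ge g^*(2^{-jN})$ for $j\ge1$, so $\pi(|g|>\lambda_j)\le2^{-jN}$. The sets $B_j=\{\lambda_j<|g|\le\lambda_{j+1}\}$ therefore partition $\{g\ne0\}$ up to a null set, and $\pi(|g|;B_j)\le H_j$. Define
\[
v=\sum_j\frac{\varepsilon_j}{H_j}\,|g|\,1_{B_j},\qquad\mu=v\pi,\qquad
\kappa=\frac{\dd q}{\dd\pi}=1+\frac{v-\pi(v)}{24}.
\]
This is a defensive mixture in the sense of \citet{hesterberg1988}. As $\mu(B_j)\le\varepsilon_j\le2^{-j}$, we have $\pi(v)\le2$. Hence $w=1/\kappa\le12/11$ and $\kappa\ge v/24$, so that
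\begin{equation}\label{eq:phi}
q(\varphi^2)=\pi(g^2/\kappa)\le24\sum_j\frac{H_j^2}{\varepsilon_j}=24\sum_j\frac{b_j^2}{a_j}=24\nn g^2 .
\end{equation}
On $B_j$ we have $v\le v_j:=\varepsilon_j2^{(j+1)N}$. Thus $\mu(v>r)\le3\varepsilon_j$ for the first $j$ with $v_j>r$, and $\mu(v>r)=0$ if there is no such $j$. It follows that
\begin{equation}\label{eq:J2}
\mathcal J(v)\le3^n\sum_j\varepsilon_j^nv_j=3^n2^N\sum_ja_j^N=2\cdot6^n .
\end{equation}

\emph{Step 2: the error.} Since $q(\varphi)=0$,
\[
q(\varphi e^{-tw})^2\le q(\varphi^2)\Var_q(e^{-tw})\le q(\varphi^2)L(t)\{1-L(t)\}.
\]
Hence \eqref{eq:laplace} gives
\begin{equation}\label{eq:F}
\ip g{Pg}\le q(\varphi^2)\int_0^\infty F(L(t))\,\dd t,\qquad F(L)=NL^n-nL^N .
\end{equation}
The function $F$ is nonnegative and increasing on $[0,1]$, with integral $2/(N+1)$. Because $w\le2$ and $q(w)=1$, convexity gives $L(t)\le(1+e^{-2t})/2\le1-t/11$ for $t\le5$. The integral over $[0,5]$ is therefore at most $22/(N+1)$.

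The map $\kappa\mapsto\kappa e^{-t/\kappa}$ is increasing and convex, and $\kappa\le\frac12(2+v/12)$. So
\[
L(t)=\pi(\kappa e^{-t/\kappa})\le e^{-t/2}+\frac{\mu(e^{-12t/v})}{24}
=e^{-t/2}+\frac1{24}\int_0^\infty e^{-y}\mu(v>12t/y)\,\dd y .
\]
By \eqref{eq:J2}, the norm of $t\mapsto\mu(v>12t/y)$ in $L^n(0,\infty)$ is $(y\mathcal J(v)/12)^{1/n}\le6y^{1/n}$. Minkowski's inequality and $\int_0^\infty e^{-y}y^{1/n}\dd y\le1$ give
\[
\|L\|_{L^n(5,\infty)}\le2e^{-5/2}+\tfrac14\le\tfrac12 .
\]
The integral of $F(L)$ over $(5,\infty)$ is thus at most $N2^{-n}\le3/(N+1)$. Substituting the total $25/(N+1)$ and \eqref{eq:phi} into \eqref{eq:F} completes the proof.
\end{proof}

\subsection{The optimal proposals}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Fix a decomposition and apply Lemma~\ref{l:upper} to $g_s$ under each $\pi_s(\cdot\mid x(\setminus s))$. The resulting proposal is measurable in $x(\setminus s)$, because the infimum in \eqref{eq:H} can be taken over rational $\lambda$. The weights in a cloud sum to at most $12N/11$, so the block update dominates $\frac{11(N-1)}{12N}\pi_s\ge\pi_s/3$. Hence $0\le P_s\le2/3$ on the kernel of $E_s$, and $I-P_s\ge(I-E_s)/3$. Assumption~\ref{a:gap} follows, and
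\[
R_s(g_s)\le3\ip{g_s}{P_sg_s}\le\frac{1800}N\,E_\pi\nn{g_s}^2 .
\]
Now apply Theorem~\ref{thm:exact}(iii) and minimize over decompositions.

\emph{Lower bound.} The functional $\Lambda_N^{1/2}$ is a seminorm on $L_0^2$. It is continuous: with $D=\sum_s(I-E_s)$, the decomposition $g_s=(I-E_s)D^{-1}\bar f$ and \eqref{eq:sandwich} give $\Lambda_N(f)\le12\ip{\bar f}{D^{-1}\bar f}$. By the Hahn--Banach theorem there is a $u\in L^2_0$ with
\[
\ip fu=\Lambda_N(f)^{1/2},\qquad|\ip ku|\le\Lambda_N(k)^{1/2}\quad(k\in L^2_0).
\]
Take any proposals, which need not satisfy Assumption~\ref{a:gap}, and put
\[
A_s=\sup\{2\ip gu-\ip g{P_sg}:\ E_sg=0\}.
\]
If $E_sg_s=0$ for all $s$ and $z^2=\sum_sE_\pi\nn{g_s}^2$, then $\sum_s\ip{g_s}u\le z$. By Lemma~\ref{l:lower},
\[
\sum_sA_s\le\sup_{z\ge0}\{2z-z^2/(50N)\}=50N .
\]
The functional $W_sg\mapsto\ip gu$, for $E_sg=0$, is thus well defined and has squared norm $A_s$. The Riesz theorem gives an $h_s$ with $\E h_s^2=A_s$ such that $W_s^*h_s-u$ is orthogonal to the kernel of $E_s$. This difference is a function of $y(\setminus s)$, and so of the cloud. Subtracting it from $h_s$ gives an unbiased estimate of $u(Y)$ with mean squared error $\E\Var(h_s\mid Y)\le A_s$. Hence $\I(u)\le50N$. Using $u\,\Lambda_N(f)^{1/2}/(50N)$ in \eqref{eq:V} gives $V_N(f)\ge\Lambda_N(f)/(50N)$.
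\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:root}]
Let $\ell=\dd(\pi^{(1)}\otimes\pi^{(2)})/\dd\pi\le1/\delta$, and let $k=E_2\bar f$, which is a function of $x(1)$. Then $E_1\ell=E_2\ell=1$ and $E_1(\ell k)=0$, so $g_1=\ell k$ and $g_2=\bar f-\ell k$ form a decomposition. Both have $L^2$ norm at most $2\|\bar f\|/\delta$. Since $f$ is arbitrary and $\|\bar f\|^2=\sum_s\ip{g_s}{(I-E_s)\bar f}$, Assumption~\ref{a:gibbs} holds.

Under either conditional distribution, \eqref{eq:H} and the Cauchy--Schwarz inequality give $H_{\ell k}(t)^2\le E_s(\ell k^2)\min\{1,t/\delta\}$. With $j_0=N^{-1}\log_2(1/\delta)$,
\begin{equation}\label{eq:peak}
2^{j/2}\min\{1,2^{-jN}/\delta\}^{1/2}\le\delta^{-1/(2N)}\,2^{-|j-j_0|/2}.
\end{equation}
Summing over $j$ gives $\nn{\ell k}^2\lesssim\delta^{-1/N}E_s(\ell k^2)$. As $E_\pi(\ell k^2)=\|k\|^2\le\Var_\pi(f)$, this and \eqref{eq:sandwich} yield $\Lambda_N(f)\lesssim\delta^{-1/N}\Var_\pi(f)$. Apply Theorem~\ref{thm:main}.
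\end{proof}

\subsection{The illustrations}
\begin{proof}[Proof of Corollary~\ref{cor:normal}]
The maximal correlation of the two coordinates is $\rho<1$, so Assumption~\ref{a:gibbs} holds. We show that $\Lambda_N(f)\asymp1+\tau/N$.

\emph{Lower bound.} For any decomposition, $\|f\|_1\le\sum_sE_\pi\nn{g_s}$, so $\Lambda_N(f)\gtrsim1$. Let $u=x(1)+x(2)$. Conditionally on $x(\setminus s)$, the function $u-E_su$ is normal with variance $1/\tau$, so its rearrangement at $t$ is at most $\{2\log(2/t)/\tau\}^{1/2}$. The Hardy--Littlewood rearrangement inequality gives
\[
|E_s(g_su)|\lesssim\sum_{j\ge0}H_{g_s}(2^{-jN})\sqrt{(j+1)N/\tau}\lesssim\sqrt{N/\tau}\,\nn{g_s}.
\]
Since $\sum_s\ip{g_s}u=1+\rho\ge1$, we get $\Lambda_N(f)\gtrsim\tau/N$.

\emph{Upper bound.} By \eqref{eq:lin} and \eqref{eq:sandwich}, $\Lambda_N(f)\lesssim\tau$. As $\Lambda_N$ is nonincreasing in $N$, it suffices to treat $8\le n=N-1\le\tau$. Put $\eta^2=n/(8\tau)\in[1/\tau,1/8]$ and $\rho'=(1-\eta^2)^{1/2}$, so that $0\le\rho-\rho'\le\eta^2$. Let $\pi'$ be standard bivariate normal with correlation $\rho'$, and define
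\[
\ell=\frac{\dd\pi'}{\dd\pi},\qquad k=\frac{x(1)-\rho'x(2)}{\eta^2},\qquad g=\ell k .
\]
The marginals of $\pi$ and $\pi'$ agree, so $\ell$ is also the ratio of the conditional densities. Hence $E_1g=0$ and $E_2g=x(1)$.

Fix one coordinate at $z$ and write the other as $\rho'z+\eta\zeta$, where $\zeta$ is standard normal under $\pi'$. In both cases
\[
|k|\le|z|+|\zeta|/\eta,\qquad\ell^{1/n}\le\exp\{\tau(\eta^2\zeta^2+\eta^4z^2)/n\}\le\exp(\zeta^2/8+z^2/64).
\]
The conditional moment of $|g|^{N/n}$ under $\pi$ equals that of $|k|^{N/n}\ell^{1/n}$ under $\pi'$. The conditional norm therefore satisfies $\|g\|_{N/n}^2\lesssim e^{z^2/32}(z^2+\eta^{-2})$, which has expectation $\lesssim\eta^{-2}$.

The function $g$ need not lie in $L^2(\pi)$, so let $g^R$ be $g$ times the indicator of $[-R,R]^2$. Then $g^R-E_1g^R$ and $E_2g^R-g^R$ form a decomposition of $f^R=E_2g^R-E_1g^R$. By \eqref{eq:sandwich}, $\Lambda_N(f^R)\lesssim\eta^{-2}$ uniformly in $R$. Since $|E_sg^R|\le|z|+1/\eta$, dominated convergence gives $f^R\to f$ in $L^2$. Continuity of $\Lambda_N$ yields $\Lambda_N(f)\lesssim\tau/N$.
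\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
Part (i): The upper bound is Corollary~\ref{cor:root} with $\delta=2p$. For the lower bound, take any decomposition. Given $x(\setminus s)$, let $m_s$ be $p$ times the value of $g_s$ at the state where the signs differ. With $u=x(1)+x(2)$ we have $|E_s(g_su)|=2|m_s|$ and $\ip fu\ge1$, so $\sum_sE_\pi m_s^2\ge1/8$. Moreover $H_{g_s}(t)\ge|m_s|$ for $t\ge p$. The term $j=\lfloor N^{-1}\log_2(1/p)\rfloor$ gives $\nn{g_s}^2\ge m_s^2p^{-1/N}/2$. Hence $\Lambda_N(f)\ge p^{-1/N}/16$.

Part (ii): Assumption~\ref{a:gibbs} is automatic, $\Lambda_N(f)=\nn{\bar f}^2$, and $H_{\bar f}(t)\asymp p\min\{1,t/p\}$. The same term $j$ gives $\nn{\bar f}^2\gtrsim p^{2-1/N}$, and \eqref{eq:peak} with $\delta=p$ gives the reverse bound. Both parts now follow from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of consistency}
\begin{proof}[Proof of Theorem~\ref{thm:learn}]
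Write $\tilde O$ for bounds that hold up to powers of $\log M$, uniformly over the candidates $j$, and put $\sigma_j^2=\sigma^2(g^{(j)})$. By Lemma~\ref{l:sweep}, $m$ times the variance of \eqref{eq:cv} over $m$ sweeps is $\sigma_j^2+\tilde O(1/m)$.

Let $D_{ij}$ be $\sqrt b$ times the error of candidate $j$ on batch $i$. Then $\E D_{ij}=0$, $\E D_{ij}^2=\sigma_j^2+\tilde O(1/b)=\tilde O(1)$ and $|D_{ij}|=\tilde O(\sqrt b)$, so $\E D_{ij}^4=\tilde O(b)$. By Lemma~\ref{l:sweep}, the averages of $D_{ij}$ and $D_{ij}^2$ over the $b^2$ batches have variances $\tilde O(b^{-2})$ and $\tilde O(b^{-1})$. There are at most $\log M$ candidates, so the empirical variances $\hat\sigma_j^2$ of the $D_{ij}$ satisfy $\E\max_j|\hat\sigma_j^2-\sigma_j^2|\to0$. Therefore
\[
V(f)\le\E\sigma_J^2\le\min_j\sigma_j^2+o(1).
\]
The right side tends to $V(f)$ by density and Theorem~\ref{thm:exact}(ii).

Let $e_j$ be the error of candidate $j$ on the last $M'=M-b^3-b$ sweeps. It is separated from the choice of $J$ by $b$ sweeps, so
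\[
M'\E[e_j^2;\,J=j]=\Pr(J=j)\{\sigma_j^2+\tilde O(1/M)\}+\tilde O(M\beta^b).
\]
Summing over $j$ gives $M'\E e_J^2\to V(f)$, and $M'/M\to1$.
\end{proof}

\end{document}
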